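\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Limit for Physical Watermark Design with a Reduced-Order Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much replay detection performance is lost when a physical watermark and its detector are built from a model of too low an order. The plant is linear, time-invariant and stable, and the watermark is i.i.d.\ Gaussian with an LQG budget. Performance is measured by the trace criterion of Liu, Mo, Yan, Xie and Johansson, less the energy of the model error. We prove that for every plant of order $n$ and every $2\le r\le n$, some design of order $r$ retains a fraction $(r-O(\log^3 r))/n$ of the optimum, whatever the poles and the numbers of inputs and outputs. For large $r$ and $n\ge 2r$, a delay line allows no more than $(r-\Omega(\log^2 r))/n$. In particular, the pure delay is asymptotically the worst case of $H^2$ model reduction for single-input systems. We also show that the online algorithm of Liu et al.\ can miss this limit by any factor when the order is underestimated by one. A modified algorithm, which learns from logarithmically many lags and solves a nonconvex problem at each step, converges almost surely to the best performance of order $r$ on attack-free data.
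\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} replay attack replaces the sensor data of a control system by an earlier recording. Physical watermarking exposes the attack by adding a private random input and testing whether the sensors respond to it. The test needs a model that predicts the response, and in practice the model has fewer modes than the plant.

Liu, Mo, Yan, Xie and Johansson~\cite{liu} learn the watermark and the model online. Their convergence theorem assumes that the number of modes is known. They remark that a reduced model may suffice, and support this with a simulation that fits five modes to a process of order eight. We ask how far their guarantee can be extended in this direction: if the plant has $n$ modes and the model has $r$, what fraction of the optimal performance can always be kept?

\subsection*{Literature Review}
Watermarking against replay was introduced by Mo and Sinopoli~\cite{mo09}. Watermark design for a known plant is treated in~\cite{mo15,naha}, and online design in~\cite{liu18,liu}. We know of no guarantee in this literature for a model of too low an order.

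Our question leads to $H^2$ model reduction. The usual algorithms there find locally optimal models~\cite{gugercin}. The classical a priori bounds use Hankel singular values~\cite{aak,glover}, and give nothing for a delay, whose nonzero Hankel singular values are all equal. Baratchart, Chevillard and Qian~\cite{bcq} derived lower bounds on the $H^2$ error. The closest result is due to Fran\c cois, Orvieto and Bach~\cite{fob}. They showed that a filter of order $r$ captures at most a fraction $r/n$ of a delay of order $n$, and matched this for the delay up to a constant factor. For general scalar plants, a guarantee $cr/n$ with an unspecified $c>0$ can be deduced from Pekarskii's inequalities for rational functions~\cite{pekarskii} and Maurey's sampling argument~\cite{pisier}. We therefore do not claim the order of magnitude $r/n$ as new. To our knowledge, the constant $1$ for all plants and the bounds on the second-order term are new.

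\subsection*{Contributions}
The results concern stable plants, i.i.d.\ Gaussian watermarks and the criterion~\eqref{eq:merit}.
\begin{enumerate}
\item For $2\le r\le n$, the best design of order $r$ achieves at least $(r-O(\log^3r))/n$ times the performance of the best design of order $n$. The implied constant is absolute.
\item For large $r$ and $n\ge2r$, the loss $O(\log^3r)$ cannot be reduced below a constant times $\log^2r$.
\item With the order underestimated by one, the algorithm of~\cite{liu} can retain an arbitrarily small fraction of the optimum. On attack-free data, a modified algorithm with growing memory attains the best performance of order $r$ in the limit.
\end{enumerate}

\subsection*{Outline of the Paper}
Section~\ref{sec:problem} defines the performance of a reduced model. Section~\ref{sec:known} gives the limits for known plants, and Section~\ref{sec:unknown} treats online design. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

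\subsection*{Notations}
We identify a sequence $(f_\tau)_{\tau\ge0}$ with the function $f(z)=\sum_\tau f_\tau z^\tau$. The unit circle carries normalized Lebesgue measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to its space $L^2=H^2_-\oplus H^2$. The projection onto $H^2$ is $P_+$. Operators act on vector functions entrywise. A function is \emph{real} if its coefficients are real. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

\section{Problem Formulation}\label{sec:problem}
As in~\cite{liu}, consider
\begin{align*}
x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,
\end{align*}
where $y_k\in\mathbb R^m$, and $w_k$, $v_k$ are independent white Gaussian noises with covariances $Q$, $R$. The watermark $\phi_k\in\mathbb R^p$ is i.i.d.\ $\mathcal N(0,U)$. Put $H_\tau=CA^\tau B$. In steady state $y_k=\varphi_k+\vartheta_k$, where $\varphi_k=\sum_\tau H_\tau\phi_{k-\tau}$ has covariance $\mathcal U$ and the noise response $\vartheta_k$ has covariance $\mathcal W$.

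\begin{assumption}\label{as}
$A$ is strictly stable, $\mathcal W>0$, and $H\neq0$.
\end{assumption}

This assumption is in force throughout. Given an LQG weight $X>0$ with blocks $X_{yy},X_{y\phi},X_{\phi y},X_{\phi\phi}$, define
\begin{align}\label{eq:PX}
\mathcal P=\sum_\tau H_\tau^T\mathcal W^{-1}H_\tau,\qquad
\mathcal X=\sum_\tau H_\tau^TX_{yy}H_\tau+H_0^TX_{y\phi}+X_{\phi y}H_0+X_{\phi\phi}.
\end{align}
For every $H$ we have $\mathcal X\ge X_{\phi\phi}-X_{\phi y}X_{yy}^{-1}X_{y\phi}>0$. The design problem of~\cite{liu} maximizes $\tr(\mathcal U\mathcal W^{-1})=\tr(U\mathcal P)$ under a budget $\delta>0$:
\begin{align}\label{eq:design}
D_*=\max\{\tr(U\mathcal P):\ U\ge0,\ \tr(U\mathcal X)\le\delta\}.
\end{align}

A real vector or matrix function has \emph{order at most $r$} if it equals $P/q$, where $P$ is a polynomial of degree less than $r$, and $q$ is a real scalar polynomial of degree at most $r$ with no zero in the closed unit disc. This covers every stable model with $r$ states, and also the stable modal models $\sum_{i=1}^r\lambda_i^\tau\Omega_i$ of~\cite{liu}. The order of the plant is at most the degree of the minimal polynomial of $A$, which is called $\tilde n$ in~\cite{liu}.

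A model $\hat H$ predicts $\hat\varphi_k=\sum_\tau\hat H_\tau\phi_{k-\tau}$. We measure a design by the output energy that it explains when there is no attack:
\begin{align}\label{eq:merit}
D(U,\hat H)&\triangleq\mathbb E\,y_k^T\mathcal W^{-1}y_k-\mathbb E\,(y_k-\hat\varphi_k)^T\mathcal W^{-1}(y_k-\hat\varphi_k)\\
&=\tr(\mathcal U\mathcal W^{-1})-\mathbb E\,(\varphi_k-\hat\varphi_k)^T\mathcal W^{-1}(\varphi_k-\hat\varphi_k).\nonumber
\end{align}
Let $D_r$ be the supremum of~\eqref{eq:merit} over the $U$ allowed in~\eqref{eq:design} and all $\hat H$ of order at most $r$. Then $D_r\le D_*$, with equality if the plant has order at most $r$.

\begin{remark}
With the prediction $\hat\varphi_k$, the detection statistic of~\cite{liu} becomes
\[
(y_k-\hat\varphi_k)^T\mathcal W^{-1}(y_k-\hat\varphi_k)-y_k^T(\mathcal W+\mathcal U)^{-1}y_k.
\]
As in~\cite{liu}, treat a replayed output as a copy of $y_k$ that is independent of the watermark. Replay then raises the mean of the statistic by $2\,\mathbb E\,\varphi_k^T\mathcal W^{-1}\hat\varphi_k$. If the scalar gain of $\hat H$ maximizes~\eqref{eq:merit}, this rise is exactly $2D(U,\hat H)$.
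\end{remark}

\section{Reduced Models for Systems with Known Parameters}\label{sec:known}
This section reduces the design to an approximation problem and then determines its worst case.

\subsection{Reduction to a Single Input}
Let $\mathcal R_r$ be the set of real $m$-vector functions of order at most $r$. It is closed under real scaling, and $\mathcal R_r+\mathcal R_s\subset\mathcal R_{r+s}$. For a real $m$-vector function $f$ with entries in $H^2$, define
\begin{align}\label{eq:E}
E_r(f)\triangleq\|f\|^2-\inf_{g\in\mathcal R_r}\|f-g\|^2=\sup\{\langle f,g\rangle^2:\ g\in\mathcal R_r,\ \|g\|=1\}.
\end{align}
The second form shows that $\sqrt{E_r}$ is $1$-Lipschitz in $f$.

\begin{lemma}\label{lem:reduce}
$D_r=\max\{E_r(\mathcal W^{-1/2}Hu):\ u^T\mathcal Xu=\delta\}$.
\end{lemma}
\begin{proof}
The criterion is linear in $U$, and every feasible $U$ is a convex combination of $0$ and matrices $uu^T$ with $u^T\mathcal Xu=\delta$. Moreover $D(uu^T,\hat H)=\|f\|^2-\|f-g\|^2$, where $f=\mathcal W^{-1/2}Hu$ and $g=\mathcal W^{-1/2}\hat Hu\in\mathcal R_r$. Every $g\in\mathcal R_r$ arises in this way, from $\hat H=\mathcal W^{1/2}gu^T/|u|^2$.
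\end{proof}
This last model is driven by the scalar $u^T\phi_k$, so it can be realized with $r$ states.

\subsection{The Worst-Case Fraction}
\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for every real vector function $f$ with entries in $H^2$ and all $2\le r\le n$,
\begin{align*}
E_r(f)\ge\frac{\max\{c_1r,\ r-c_2\log^3r\}}{n}\,E_n(f).
\end{align*}
By Lemma~\ref{lem:reduce}, the same inequality holds between $D_r$ and $D_n$ for every plant.
\end{theorem}

The plant need not have order $n$ here. The theorem says that the performance per mode, $D_r/r$, is almost nonincreasing in $r$.

\begin{theorem}\label{thm:delay}
For $1\le r\le n$ we have $E_r(z^{n-1})\le r/n$. There are absolute constants $c_3,r_0>0$ such that, for $r\ge r_0$ and $n\ge2r$,
\[
E_r(z^{n-1})\le\frac{r-c_3\log^2r}{n}.
\]
\end{theorem}

The first assertion is the bound of~\cite{fob}, which we recover on the way to the second. The proofs are in Appendices~\ref{app:main} and~\ref{app:delay}.

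Let $\kappa(n,r)$ be the infimum of $D_r/D_*$ over all plants of order at most $n$, with any dimensions, noises, weights and budget.

\begin{corollary}\label{cor:kappa}
For $2\le r\le n$ we have $r-c_2\log^3r\le n\kappa(n,r)\le r$. For $r\ge r_0$ and $n\ge2r$,
\[
r-c_2\log^3r\ \le\ n\,\kappa(n,r)\ \le\ r-c_3\log^2r.
\]
The same bounds hold if the infimum is restricted to minimal single-input single-output plants with diagonalizable $A$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $D_n=D_*$. For the upper bounds take $H=z^{n-1}/(1-\epsilon z^n)$ with $0<\epsilon<1$. Its minimal realization has the $n$ distinct $n$th roots of $\epsilon$ as eigenvalues. By Lemma~\ref{lem:reduce}, $D_r/D_*=E_r(H)/\|H\|^2$, which tends to $E_r(z^{n-1})$ as $\epsilon\to0$.
\end{proof}

\begin{remark}
We have not optimized the constants. The bound $r-c_2\log^3r$ is informative for large $r$. It gives no numerical guarantee for five modes out of eight.
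\end{remark}

\subsection{Extension to the KL Divergence}
In~\cite{liu} the trace is a surrogate for an expected KL divergence. For a reduced model, the corresponding quantity is the expected divergence $D_{KL}(\mathcal N_1\|\mathcal N_0)$, where $\mathcal N_1$ is the law of $y_k$ and $\mathcal N_0$ is its law given $\hat\varphi_k$. Let $\mathcal I_r$ be its supremum over designs of order at most $r$. Let $\mathcal I_*$ be its supremum over feasible $U$ when $\hat H=H$.

\begin{lemma}
$\mathcal I_r/\mathcal I_*\ge(1+D_*)^{-2}D_r/D_*$. If $m=p=1$, then also $\mathcal I_r/\mathcal I_*\le D_r/D_*$.
\end{lemma}
\begin{proof}
Let $\hat{\mathcal U}$ be the covariance of $\mathbb E(y_k|\hat\varphi_k)$, and let $\mu_i$ be the eigenvalues of $(\mathcal W+\mathcal U)^{-1}\hat{\mathcal U}$. By the Gaussian divergence formula, the expected divergence is $\sum_iF(\mu_i)$, where
\[
F(\mu)=\frac{\mu}{1-\mu}+\frac12\log(1-\mu)=\sum_{j\ge1}\Big(1-\frac1{2j}\Big)\mu^j.
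\]
Now $F(\mu)\ge\mu/2$ and $\mathcal W+\mathcal U\le(1+D_*)\mathcal W$. Also $\tr(\mathcal W^{-1}\hat{\mathcal U})\ge D(U,\hat H)$, since the conditional mean is the best predictor. Thus $\mathcal I_r\ge D_r/(2+2D_*)$. By~\cite[Theorem~1]{liu}, $\mathcal I_*\le D_*-\frac12\log(1+D_*)\le D_*(1+D_*)/2$. This proves the first claim.

If $m=p=1$, then $\mu_1\le D_r/(1+D_*)$ by~\eqref{eq:E}, while $\mathcal I_*=F(D_*/(1+D_*))$. The second claim follows since $F$ is increasing and convex with $F(0)=0$.
\end{proof}
The ratio $D_r/D_*$ does not depend on $\delta$, and $D_*$ is proportional to $\delta$. Hence the bounds of Corollary~\ref{cor:kappa} also hold for the KL divergence in the limit of a weak watermark.

\section{Reduced Models for Systems with Unknown Parameters}\label{sec:unknown}
As in~\cite{liu}, we assume that $X$ and $\delta$ are known, that the watermark starts at time $0$, and that no attack occurs during learning. Fix $0<\beta<1$. Given the past, the watermark is drawn from $\mathcal N(0,U_k)$, and the Markov parameters are estimated by correlation:
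\begin{align}\label{eq:online}
U_k=U_{k,*}+\frac{\delta}{(k+1)^\beta}I,\qquad
H_{k,\tau}=\frac1{k-\tau+1}\sum_{t=\tau}^ky_t\phi_{t-\tau}^TU_{t-\tau}^{-1}.
\end{align}

\subsection{An Example}
Run with $\tilde n=r$, Algorithm~1 of~\cite{liu} proceeds as follows. It fits a linear recursion of order $r$ to $H_{k,0},\dots,H_{k,3r-2}$ by least squares, takes the characteristic roots $\lambda_{k,i}$, and fits the residues $\Omega_{k,i}$. It predicts $\hat\varphi_k=\sum_i\hat\varphi_{k,i}$, where $\hat\varphi_{k,i}=\lambda_{k,i}\hat\varphi_{k-1,i}+\Omega_{k,i}\phi_k$, and takes $\mathcal W_k$ to be the empirical covariance of $y_t-\hat\varphi_t$. Whenever the fitted model is stable, it updates $\mathcal P_k,\mathcal X_k$ by~\eqref{eq:PX}. It then obtains $U_{k+1,*}$ from~\eqref{eq:design}.

\begin{theorem}\label{thm:example}
Let $r\ge1$, $\eta>0$ and $X=I$. There is a minimal plant with $m=p=2$ and diagonal $A$ with $r+1$ distinct eigenvalues such that the largest eigenvalue of $\mathcal X^{-1}\mathcal P$ is simple, $D_1=D_*$, and the algorithm above satisfies
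\[
\limsup_{k\to\infty}\tr(U_k\mathcal P)\le\eta D_*\quad\text{almost surely.}
\]
\end{theorem}

Since $D(U_k,\hat H)\le\tr(U_k\mathcal P)$ for every $\hat H$, no model can repair this watermark. The cause is a slow mode that has large energy but is nearly invisible in the first $3r-1$ Markov parameters.

\subsection{An Online Algorithm}
The failure disappears if the reduction is made in the $H^2$ norm. Start from $U_{0,*}=0$, keep~\eqref{eq:online}, and after observing $y_k$ do the following.
\begin{enumerate}
\item Put $H^{(k)}=\sum_{\tau\le\log(k+1)}H_{k,\tau}z^\tau$, and compute $\mathcal X_k$ from it by~\eqref{eq:PX}.
\item Put $\hat\vartheta_k=y_k-\sum_\tau H^{(k)}_\tau\phi_{k-\tau}$ and $\mathcal W_k=(I+\sum_{t\le k}\hat\vartheta_t\hat\vartheta_t^T)/(k+1)$.
\item Choose $u_k$ with $u_k^T\mathcal X_ku_k=\delta$ and $g_k\in\mathcal R_r$ that maximize $2\langle\mathcal W_k^{-1/2}H^{(k)}u,g\rangle-\|g\|^2$ to within $1/(k+1)$.
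\item Use $U_{k+1,*}=u_ku_k^T$ and the model $\hat H^{(k+1)}=\mathcal W_k^{1/2}g_ku_k^T/|u_k|^2$.
\end{enumerate}

\begin{theorem}\label{thm:online}
For every plant satisfying Assumption~\ref{as} and every $r\ge1$, this algorithm gives $\tr(U_k\mathcal X)\to\delta$ and $D(U_k,\hat H^{(k)})\to D_r$ almost surely.
\end{theorem}

Theorems~\ref{thm:example} and~\ref{thm:online} are proved in Appendix~\ref{app:online}.

\begin{remark}
Theorem~\ref{thm:online} needs no knowledge of the order, no diagonalizability and no eigenvalue gap. The deployed model has $r$ states, but the learner stores $O(\log k)$ lags. Step~3 is nonconvex, and we make no claim about its computational cost.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under the criterion~\eqref{eq:merit}, the worst-case fraction of performance kept by a model of order $r$ for a stable plant of order $n\ge r$ is $(1-o(1))r/n$ as $r\to\infty$, uniformly in $n$. For large $r$ and $n\ge2r$, the shortfall lies between constant multiples of $(\log^2r)/n$ and $(\log^3r)/n$. We have not closed this gap. Useful constants for small $r$, and an efficient method for Step~3, also remain open.

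\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We cut a model of order $N$ by frequency windows whose average is constant, and show that each piece is close to a model of order $r$. The windows must adapt to the poles and still have low degree.

\subsection*{Preliminary Results}
Let $q$ be a real polynomial of degree at most $N$ with no zero in the closed disc. Then $\Theta(z)=z^Nq(1/z)/q(z)$ is a real Blaschke product of degree $N$, and its model space is
\[
K\triangleq H^2\ominus\Theta H^2=\{P/q:\ P\text{ a complex polynomial},\ \deg P<N\}.
\]
Thus $\Theta H^2_-=H^2_-\oplus K$. Also, $E_N(f)$ is the supremum over $q$ of the squared norm of the projection of $f$ onto $K$. We use three classical results.

\emph{Clark's formula}~\cite{clark}. The equation $\Theta(\zeta)=1$ has $N$ distinct roots on the circle, which we call nodes, and
\begin{align}\label{eq:clark}
\|h\|^2=\sum_{\Theta(\zeta)=1}\frac{|h(\zeta)|^2}{|\Theta'(\zeta)|}\qquad\text{for all }h\in K.
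\end{align}

\emph{Kronecker's theorem}~\cite[Ch.~1]{peller}. If $\psi$ is rational of degree $d$ with no pole on the circle, the Hankel operator $h\mapsto P_+(\psi h)$ from $H_-^2$ to $H^2$ has rank at most $d$. The range of a bounded Hankel operator of rank $s$ is the model space of a Blaschke product of degree $s$. In particular, a real such operator maps real vector functions into $\mathcal R_s$.

\emph{The Adamjan--Arov--Krein (AAK) theorem}~\cite{aak}, \cite[Ch.~4]{peller}. The distance in operator norm from a compact Hankel operator to the operators of rank at most $s$ is attained by exactly one Hankel operator of rank at most $s$. By uniqueness, the approximant of a real operator is real.

\subsection*{Construction of the Windows}
The next lemma combines the shortest-interval device from the theory of geometric separators~\cite{harpeled} with Newman's rational approximation~\cite{newman}.

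\begin{lemma}\label{lem:split}
Let $S\subset\mathbb R$ have $M$ points, $2\le M\le N$. There are a partition $S=S_1\cup S_2$ with $|S_1|,|S_2|\le4M/5$ and a real rational function $\sigma$ of degree $\lesssim\log^2N$ such that
\[
0\le\sigma\le1\text{ on }\mathbb R,\qquad\sigma\ge1-N^{-2}\text{ on }S_1,\qquad\sigma\le N^{-2}\text{ on }S_2.
\]
\end{lemma}
\begin{proof}
If $S=\{a,b\}$, take $\sigma(x)=(x-b)^2/((x-a)^2+(x-b)^2)$.

Let $M\ge3$ and $j=\lceil M/4\rceil$. Choose a shortest closed interval $[x_0-\rho,x_0+\rho]$ containing $j+1$ points of $S$. Every half-open interval of length $2\rho$ then contains at most $j$ points. So at most $2j\le4M/5$ points satisfy $|x-x_0|<2\rho$.

Divide $(\rho,2\rho)$ into $M+1$ equal open intervals. One of them contains none of the distances $|x-x_0|$, $x\in S$. Let $\rho_1$ be its midpoint, and let $S_1$ consist of the points with $|x-x_0|<\rho_1$. Then $j+1\le|S_1|\le2j$, which gives both size bounds.

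Put $t=|x-x_0|/\rho_1$ and $y(x)=(1-t^2)/(1+t^2)$, a rational function of $x$ of degree two. On $S$ we have $|1-t|\ge1/(4M+4)$, and hence
\[
1\ge|y|\ge\frac{|1-t|}{1+t}\ge\frac1{8M+9}.
\]
Moreover $y>0$ on $S_1$ and $y<0$ on $S_2$.

Let $J=\lceil\log_2(8M+9)\rceil$ and $P(y)=\prod_{i=0}^J(y+2^{-i})$. For $2^{-J}\le y\le1$, every factor of $|P(-y)/P(y)|$ is at most $1$, and a factor with $2^{-i}\le y\le2^{1-i}$ is at most $1/3$. With $L=\lceil\log_3N\rceil$, the function
\[
\sigma=\frac{P(y)^{2L}}{P(y)^{2L}+P(-y)^{2L}}
\]
therefore has the required values. Its degree in $x$ is at most $4L(J+1)$.
\end{proof}

\begin{lemma}\label{lem:windows}
Let $S\subset\mathbb R$ have $M$ points, and let $1\le\ell<M\le N$. There are $M$ subsets $I\subset S$ of size $\ell$, and real rational functions $\chi_I$ of degree $\lesssim\log^3N$, such that
\[
0\le\chi_I\le1\text{ on }\mathbb R,\qquad\sum_I\chi_I\equiv\ell,\qquad\chi_I\le1/N\text{ on }S\setminus I.
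\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} recursively until only single points remain. This gives a binary tree of depth at most $\min\{N,\log_{5/4}N\}$. Label the two edges of each split by $\sigma$ and $1-\sigma$. For $x\in S$, let $\pi_x$ be the product of the labels on the path to $x$. Then $\pi_x\ge0$, $\sum_x\pi_x\equiv1$, and $\pi_x(x)\ge(1-N^{-2})^N\ge1-1/N$.

Order the leaves so that $S_1$ precedes $S_2$ at every split. The sum of $\pi_x$ over an initial segment has the form $\sigma\psi$ or $1-(1-\sigma)(1-\psi)$. Here $\sigma$ belongs to the root, and $\psi$ is a sum of the same kind for one subtree. By induction, its degree is at most the sum of the degrees along one path, which is $\lesssim\log^3N$.

Let $I$ run over the $M$ cyclic intervals of $\ell$ consecutive leaves, and put $\chi_I=\sum_{x\in I}\pi_x$. Either $\chi_I$ or $1-\chi_I$ is a difference of two initial sums, so the degree bound holds. Each leaf lies in $\ell$ of the intervals, so $\sum_I\chi_I\equiv\ell$. Finally, $\chi_I(x)\le1-\pi_x(x)\le1/N$ for $x\in S\setminus I$.
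\end{proof}

\subsection*{Order of a Windowed Model}
\begin{lemma}\label{lem:compress}
Let $\Theta$ and $K$ be as above. Let $\chi$ be a real rational function of degree at most $d$ with no pole on the circle. Suppose that $|\chi|\le\epsilon$ at all but at most $s$ nodes. If $g$ is a real vector function with entries in $K$, then $P_+(\chi g)\in\mathcal R_{N+d}$, and there is $\tilde g\in\mathcal R_{s+2d}$ with
\[
\|P_+(\chi g)-\tilde g\|\le\epsilon\|g\|.
\]
\end{lemma}
\begin{proof}
Define $Th=P_+(\chi h)$ on $H^2_-\oplus K$. Multiplication by $\Theta$ maps $H_-^2$ unitarily onto this space. Hence $\Gamma h=T(\Theta h)$ is a real Hankel operator with the same singular values as $T$.

By Kronecker's theorem, $T$ vanishes on a subspace $Z\subset H_-^2$ of codimension at most $d$. So $\Gamma$ has rank at most $N+d$, and $P_+(\chi g)=\Gamma(\bar\Theta g)\in\mathcal R_{N+d}$.

Write $\chi=a/b$ with coprime polynomials of degree at most $d$. Let $K_0$ consist of the functions $h=bP/q$, where $\deg P<N-d$ and $P$ vanishes at the exceptional nodes. This subspace of $K$ has codimension at most $d+s$. For $h\in K_0$, the product $\chi h=aP/q$ also lies in $K$. Applying~\eqref{eq:clark} to $\chi h$ and to $h$ gives $\|\chi h\|\le\epsilon\|h\|$.

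Thus $T$ has norm at most $\epsilon$ on $Z\oplus K_0$, which has codimension at most $s+2d$. It follows that $\Gamma$ is within $\epsilon$ of an operator of rank at most $s+2d$. By the AAK theorem, we may take this operator to be a real Hankel operator $\tilde\Gamma$. Put $\tilde g=\tilde\Gamma(\bar\Theta g)$.
\end{proof}

\subsection*{Reduction by a Factor of at Most Two}
Fix $f$, and write $E_N=E_N(f)$ and $e_N=E_N/N$.

\begin{lemma}\label{lem:step}
There is an absolute constant $c$ such that, for $N\ge2$ and $N/2\le r\le N$,
\[
e_N\le e_r+c\,\frac{\log^3N}{N}\,e_{3N}.
\]
\end{lemma}
\begin{proof}
Since $e_N\le3e_{3N}$, we may assume that $N$ exceeds any given absolute constant. Let $g\in\mathcal R_N$ with $\|g\|=1$, and form $\Theta$ from its denominator. The nodes are symmetric under conjugation. Hence the set $S$ of their real parts has $M$ elements, where $N/2\le M\le N/2+1$.

We regard the windows of Lemma~\ref{lem:windows} as functions of $z$ through $x=(z+1/z)/2$. They take values in $[0,1]$ on the circle. Their degrees in $z$ are at most an integer $d$ with $1\le d\lesssim\log^3N$, which depends only on $N$. Choose $\ell=\lfloor r/2\rfloor-d$ and put $t=\ell/M$. For large $N$ we have $1\le\ell<M$ and
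\begin{align}\label{eq:t}
t\ge\frac18,\qquad t\ge\frac{r-1-2d}{N+2}\ge\frac rN-\frac{2d+3}{N}.
\end{align}

Let $h_I=P_+(\chi_Ig)$. Since $\sum_I\chi_I\equiv\ell$ and $\chi_I^2\le\chi_I$ on the circle,
\begin{align}\label{eq:average}
\frac1M\sum_Ih_I=tg,\qquad\frac1M\sum_I\|h_I\|^2\le t.
\end{align}
Each $\chi_I$ exceeds $1/N$ at no more than $2\ell$ nodes, and $2\ell+2d\le r$. Lemma~\ref{lem:compress} therefore gives $g_I\in\mathcal R_r$ with $\|h_I-g_I\|\le1/N$ and $h_I-g_I\in\mathcal R_{N+d+r}\subset\mathcal R_{3N}$. By~\eqref{eq:E},
\[
\langle f,h_I\rangle\le\sqrt{E_r}\,\|g_I\|+\frac{\sqrt{E_{3N}}}N\le\sqrt{E_r}\,\|h_I\|+\frac{2\sqrt{E_{3N}}}N.
\]
Average over $I$, using~\eqref{eq:average} and the Cauchy--Schwarz inequality. As $g$ may be replaced by $-g$, we get
\[
t\,|\langle f,g\rangle|\le\sqrt{tE_r}+2\sqrt{E_{3N}}/N.
\]
Squaring and dividing by $t$ yields $t\langle f,g\rangle^2\le E_r+64E_{3N}/N$. By~\eqref{eq:t} and $\langle f,g\rangle^2\le E_{3N}$,
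\[
\frac rN\langle f,g\rangle^2\le E_r+\frac{2d+67}{N}E_{3N}.
\]
Take the supremum over $g$ and divide by $r\ge N/2$.
\end{proof}

\subsection*{Reduction by an Arbitrary Factor}
Fix $r\ge2$ and let $\bar e=\sup_{N\ge r}e_N$, which is at most $\|f\|^2/r$. For $N>r$, apply Lemma~\ref{lem:step} along the sequence $N_j=\min\{2^jr,N\}$ until it reaches $N$. At each step $2^{j-1}r<N_j\le2^jr$, so
\[
e_N\le e_r+c\,\bar e\sum_{j\ge1}\frac{\log^3(2^jr)}{2^{j-1}r}\le e_r+c_2\frac{\log^3r}{r}\,\bar e.
\]
Taking the supremum over $N$ gives $e_r\ge(1-c_2r^{-1}\log^3r)\,\bar e$. Since $\bar e\ge e_n$ and $E_r\ge0$,
\begin{align}\label{eq:sharp}
E_r\ge\frac{r-c_2\log^3r}{n}\,E_n\qquad\text{for all }n\ge r.
\end{align}

\subsection*{Small Orders}
It remains to prove the bound with $c_1$. We first show that
\begin{align}\label{eq:crude}
E_N\le4\pi^2N^3E_2.
\end{align}
For $|a|<1$, the unit vector $k_a=\sqrt{1-|a|^2}/(1-\bar az)$ lies in the model space of dimension two with $q=(1-az)(1-\bar az)$. Hence $(1-|a|^2)|f(a)|^2\le E_2$.

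Let $\Theta$ have zeros $a_1,\dots,a_N$, and let $\Theta_j$ be the product of its first $j$ factors. The functions $b_j=k_{a_j}\Theta_{j-1}$ form an orthonormal basis of $K$. On the circle $|z|=\rho$, the derivative of each Blaschke factor has mean modulus at most $1$. Both $\max|k_a|$ and the mean of $|(zk_a)'|$ on that circle are at most $\sqrt{1-|a|^2}/(1-|a|\rho)$.

Comparing Taylor coefficients gives $\langle f,b_j\rangle=\pi^{-1}\int_{|z|<1}f\,\overline{(zb_j)'}$ entrywise, with respect to area. Therefore
\[
|\langle f,b_j\rangle|\le2j\sqrt{E_2}\int_0^1\frac{\sqrt{1-|a_j|^2}}{(1-|a_j|\rho)\sqrt{1-\rho^2}}\,d\rho\le2\pi j\sqrt{E_2},
\]
because the same integral over $[-1,1]$ equals $\pi$. Summing the squares proves~\eqref{eq:crude}.

Choose an absolute integer $r_1\ge2$ such that $c_2\log^3r\le r/2$ for $r\ge r_1$. For these $r$, \eqref{eq:sharp} gives $E_r\ge rE_n/(2n)$. For $2\le r<r_1$ and $n\ge r$,
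\[
4\pi^2r_1^3E_r\ge E_{r_1}\ge\min\Big\{1,\frac{r_1}{2n}\Big\}E_n\ge\frac r{2n}E_n.
\]
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}
Write $\mathcal D(h)=\sum_jj|h_j|^2$ for the Dirichlet integral, and abbreviate $h(e^{i\theta})$ to $h(\theta)$. Carleson's formula~\cite{carleson} implies that every nonzero $h\in H^2$ satisfies
\begin{align}\label{eq:carleson}
\mathcal D(h)\ge\frac1{2\pi}\int_0^{2\pi}\frac{G(\tau)}{|e^{i\tau}-1|^2}\,d\tau,
\end{align}
where
\[
G(\tau)=\frac1{2\pi}\int_0^{2\pi}\big(|h(\theta)|^2-|h(\theta+\tau)|^2\big)\log\frac{|h(\theta)|}{|h(\theta+\tau)|}\,d\theta.
\]
The integrand of $G$ is nonnegative.

\subsection*{The Shortfall as a Dirichlet Integral}
Let $\Theta$ be a Blaschke product of degree $r$. Write $\Theta=g+z^nh$, where $g$ is a polynomial of degree less than $n$ and $h\in H^2$. The projection of $z^{n-1}$ onto $H^2\ominus\Theta H^2$ has squared norm
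\[
1-\|P_+(\bar\Theta z^{n-1})\|^2=1-\|g\|^2=\|h\|^2.
\]
Also $\mathcal D(\Theta)=\langle z\Theta',\Theta\rangle=r$ by the argument principle. Hence
\[
\Delta\triangleq r-n\|h\|^2=\mathcal D(g)+\mathcal D(h)\ge0,
\]
which proves the first assertion. For the second we must show that $\Delta\gtrsim\log^2r$ when $n\ge2r$ and $r$ is large. We may assume that $\Delta\le\log^2r$, so that $h\ne0$.

\subsection*{Separation of the Values of $|h|$}
Since $|e^{ix}-1|^2\le2|x|$, we have $\|g(\cdot+\tau)-g\|^2\le2\tau\mathcal D(g)$ for $\tau\ge0$, and likewise for $h$. Define
\[
\eta(\theta)=\max_{0\le j\le3}\Big|\,|g(\theta)+i^je^{in\theta}h(\theta)|-1\Big|.
\]
The identities $|\Theta(\theta+j\pi/(2n))|=1$ then give $\|\eta\|^2\lesssim\Delta/n$. The triangle inequality gives $|h|\le1+\eta$.

Let $\mathcal E=\{\theta:|h(\theta)|^2>3/4\}$. We claim that
\begin{align}\label{eq:small}
|h|\le24\eta\quad\text{outside }\mathcal E.
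\end{align}
This is clear where $\eta>1/24$. Elsewhere the four numbers $|g+i^je^{in\theta}h|^2$ lie within $3\eta$ of $1$. Averaging them gives $|g|^2+|h|^2\ge7/8$, so $|g|^2\ge1/8$. Polarization gives $|g||h|\le3\eta$. This proves~\eqref{eq:small}.

Consequently,
\[
\frac34|\mathcal E|\le\|h\|^2=\frac{r-\Delta}{n}\le2|\mathcal E|+576\|\eta\|^2.
\]
For large $r$ it follows that $r/(4n)\le|\mathcal E|\le2/3$.

\subsection*{Summation over Scales}
Let $\mu(\tau)$ be the normalized measure of $\{\theta\in\mathcal E:\theta+\tau\notin\mathcal E\}$. Put $T_j=3\pi|\mathcal E|2^{-j}$, so that $r/n\le T_0\le2\pi$. The nonnegative function $|\mathcal E|-\mu$ has integral $2\pi|\mathcal E|^2$ over $[0,2\pi]$. So the mean of $\mu$ over $[0,T_0]$ is at least $|\mathcal E|/3=T_0/(9\pi)$. Since $\mu(2\tau)\le2\mu(\tau)$, induction gives
\begin{align}\label{eq:mu}
\int_0^{T_j}\mu(\tau)\,d\tau\ge\frac{T_j^2}{9\pi}\qquad(j\ge0).
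\end{align}

By~\eqref{eq:small} and Markov's inequality, the points outside $\mathcal E$ where $|h|>r^{-1/8}$ have measure $\nu\lesssim r^{1/4}\Delta/n$. If $\theta\in\mathcal E$ and $|h(\theta+\tau)|\le r^{-1/8}$, the integrand of $G$ is $\gtrsim\log r$. Thus
\[
G(\tau)\gtrsim(\mu(\tau)-\nu)\log r.
\]
For $0\le j\le\frac12\log_2r$ we have $T_j\ge\sqrt r/n$, and so $\nu\le T_j/(18\pi)$ when $r$ is large. For these $j$, \eqref{eq:mu} yields $T_j^{-2}\int_0^{T_j}G\gtrsim\log r$. Finally, $\sum_{j:T_j\ge\tau}T_j^{-2}\le\frac43\tau^{-2}$ and $|e^{i\tau}-1|\le\tau$. By~\eqref{eq:carleson},
\[
\Delta\ge\mathcal D(h)\gtrsim\sum_{j\ge0}T_j^{-2}\int_0^{T_j}G(\tau)\,d\tau\gtrsim\log^2r.
\]
This completes the proof of Theorem~\ref{thm:delay}.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:example} and~\ref{thm:online}}\label{app:online}
\subsection*{Convergence of $H_{k,\tau}$}
We follow the martingale argument of~\cite{liu}, with higher moments. In both algorithms $U_k$ has a deterministic upper bound, by the inequality after~\eqref{eq:PX}. Hence all moments of $y_k$ are bounded.

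The matrix $y_{t+\tau}\phi_t^TU_t^{-1}-H_\tau$ has mean zero given the history up to time $t-1$. For every $s\ge2$, its $L^s$ norm is $O((t+1)^{\beta/2})$, uniformly in $\tau$. When $t$ runs through a residue class modulo $\tau+1$, these matrices are martingale differences. Put $\gamma=(1-\beta)/2$. By the Burkholder and Minkowski inequalities, $H_{k,\tau}-H_\tau$ has $L^s$ norm $O((\tau+1)k^{-\gamma})$ for $\tau\le k/2$. Taking $s$ large and using the Borel--Cantelli lemma, we obtain
\begin{align}\label{eq:Hconv}
\sum_{\tau\le\log(k+1)}\|H_{k,\tau}-H_\tau\|=O(k^{-\gamma/2})\quad\text{almost surely.}
\end{align}

\subsection*{Proof of Theorem~\ref{thm:example}}
Fix distinct $\lambda_1,\dots,\lambda_r\in(0,1/2)$, and put $h_\tau=\sum_i\lambda_i^\tau$ and $S=\sum_\tau h_\tau^2$. Fix $0<\epsilon<1/2$ with $2(S+1)\epsilon\le\eta$. For small $b>0$, let $a=\sqrt{1-b^2}$ and
\[
A=\diag(\lambda_1,\dots,\lambda_r,a),\quad
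B=\begin{bmatrix}\mathbf 1&0\\0&b\end{bmatrix},\quad
C=\begin{bmatrix}\mathbf 1^T&0\\0&1\end{bmatrix},\quad
Q=0,\quad R=\diag(1,\epsilon),
\]
where $\mathbf 1\in\mathbb R^r$ is the vector of ones. This realization is minimal, and
\[
H_\tau=\diag(h_\tau,ba^\tau),\qquad\mathcal P=\diag(S,1/\epsilon),\qquad\mathcal X=\diag(1+S,2).
\]
So $D_*=\delta/(2\epsilon)$, attained only by exciting the second input. That channel has order one, so $D_1=D_*$.

As $b\to0$, the first $3r-1$ Markov parameters tend to $\diag(h_\tau,0)$. For these limiting data both least squares problems have full column rank, by Vandermonde's determinant. They return the simple roots $\lambda_i$ and the residues $\diag(1,0)$, and the fit is continuous nearby. By~\eqref{eq:Hconv}, for small $b$ the estimates $\lambda_{k,i},\Omega_{k,i}$ converge almost surely to deterministic limits. These limits tend to $\lambda_i$ and $\diag(1,0)$ as $b\to0$.

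Let $\bar\varphi_k$ be the output of the limiting filter, which is stable. Since $U_k\le2\delta I$, we have $\limsup k^{-1}\sum_{t\le k}|\phi_t|^2\le4\delta$. Convergence of the filter coefficients then gives $k^{-1}\sum_{t\le k}|\hat\varphi_t-\bar\varphi_t|^2\to0$. The cross terms between $v_t$ and $\varphi_t-\bar\varphi_t$ average to zero by the martingale strong law. Hence
\[
\mathcal W_k=R+\frac1{k+1}\sum_{t\le k}(\varphi_t-\bar\varphi_t)(\varphi_t-\bar\varphi_t)^T+o(1).
\]
For large $k$, therefore, $\mathcal W_k\ge R/2$. By Young's convolution inequality, also $(\mathcal W_k)_{11}\le M$ for a constant $M$ that does not depend on small $b$.

Using $x^T\mathcal W_k^{-1}x\ge x_1^2/(\mathcal W_k)_{11}$, we obtain for large $k$
\[
(\mathcal P_k)_{11}\ge\frac1{2M},\qquad(\mathcal X_k)_{11}\le S+2,\qquad\mathcal X_k\ge I.
\]
The second column of the limiting model vanishes as $b\to0$. So $\limsup_k(\mathcal P_k)_{22}$ and $\limsup_k|(\mathcal X_k)_{12}|$ have deterministic bounds that tend to zero with $b$.

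Let $\mathcal P_ku=\lambda\mathcal X_ku$, where $\lambda$ is the largest eigenvalue and $u^T\mathcal X_ku=\delta$. Then $|u|^2\le\delta$ and $\lambda\ge1/(2M(S+2))$. By the Cauchy--Schwarz inequality, $|(\mathcal P_ku)_2|\le\sqrt{(\mathcal P_k)_{22}\lambda\delta}$. The second row of the eigenvalue equation thus gives
\[
|u_2|\le\sqrt{(\mathcal P_k)_{22}\,\delta/\lambda}+|(\mathcal X_k)_{12}|\sqrt\delta.
\]
If $b$ is small enough, then $u_2^2\le\epsilon\delta$ for all large $k$. Hence $u^T\mathcal Pu\le(S+1)\delta\le\eta D_*$. The matrix $U_{k+1,*}$ is a convex combination of such $uu^T$, and $U_k-U_{k,*}\to0$. The claim follows.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:online}}
By~\eqref{eq:Hconv} and the exponential decay of $H_\tau$, the sum $\sum_\tau\|H^{(k)}_\tau-H_\tau\|$ almost surely decays as a power of $k$. Since $\max_{t\le k}|\phi_t|=O(\sqrt{\log k})$, we get $\hat\vartheta_k-\vartheta_k\to0$. The process $\vartheta_k$ is stationary and ergodic, so $\mathcal W_k\to\mathcal W$. Also $\mathcal X_k\to\mathcal X$.

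By Lemma~\ref{lem:reduce} and the Lipschitz property of $\sqrt{E_r}$, the optimal value in Step~3 converges to $D_r$. The vectors $u_k$ are bounded and bounded away from zero. The $g_k$ are bounded, since their objective values are at least $-1$. Hence the models $\hat H^{(k)}$ are bounded in $H^2$.

The objective value of $(u_k,g_k)$ is the criterion~\eqref{eq:merit} at $(u_ku_k^T,\hat H^{(k+1)})$, computed with $(H^{(k)},\mathcal W_k)$ in place of $(H,\mathcal W)$. By the bounds just shown, restoring $(H,\mathcal W)$ and adding the exploration term changes it by $o(1)$. Thus $D(U_k,\hat H^{(k)})\to D_r$. Similarly, $\tr(U_{k+1}\mathcal X)=u_k^T\mathcal X_ku_k+o(1)\to\delta$.\hfill$\square$

\end{document}
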